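\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\lambda^{\dagger}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{Rate-Optimal Calibration of Multi-Round Conformal Prediction\\ without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-round imaging protocol collects measurements until its prediction intervals are short enough, and it should cover the true targets at the round where it stops. Because the calibration parameter changes that round, neither the loss of one image nor the average risk need be monotone in the parameter. We show that any one-parameter protocol with nested intervals and $B$ rounds can be calibrated from
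$O(\eps^{-2}\log(1/\delta)+\eps^{-1}\log\log B)$
i.i.d.\ images, with no assumption on the shape of its risk curve. The calibrated protocol has marginal coverage at least $1-\alpha$ at the accepted round. With probability $1-\delta$, it also has this coverage conditionally on the data, and it stops no later than an oracle that uses the smallest setting above which the risk never exceeds $\alpha-\eps$. For fixed $\alpha\le 1/2$ and small $\eps,\delta$, we prove a matching lower bound that holds even if the risk is known to be monotone. For $L$ tasks with separate guarantees, we give a randomized protocol that needs $O(\eps^{-2}\log(L/(\eps\delta))+\eps^{-1}\log\log B)$ images.
\end{abstract}

\section{Introduction}

In imaging inverse problems such as accelerated magnetic resonance imaging (MRI), measurements are expensive, and some images need far fewer of them than others. This motivates protocols that measure in rounds and stop once the uncertainty in a downstream task is small \citep{Wen24}. Conformal prediction \citep{Vovk05} can calibrate the intervals of any one round. However, the round that gets reported is selected by those same intervals, so separate calibration does not guarantee coverage there.

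\citet{Wen25} solve this by treating $B$ rounds and $L$ tasks as $BL$ targets and covering all of them jointly. This is valid, but it spends the error budget on intervals that are never reported. One would prefer to calibrate the reported intervals directly. The obstacle is monotonicity. Enlarging the intervals can send an image to a later round whose interval misses, so the miscoverage can rise and fall many times as the calibration parameter grows.

Direct calibration is therefore a search over an arbitrary risk curve. Standard risk-control methods test the settings one by one, and can need order $\eps^{-2}\log B$ images to reach accuracy $\eps$. Bisection would replace $\log B$ by $\log\log B$. We show that the number of rounds need not multiply $\eps^{-2}$ at all. Our contributions are as follows:
\begin{enumerate}
\item For i.i.d.\ data and an arbitrary risk curve, we give a calibration rule with finite-sample accepted coverage. It competes with the oracle in \eqref{eq:oracle} below using $O(\eps^{-2}\log(1/\delta)+\eps^{-1}\log\log B)$ images (Theorem~\ref{thm:main}).
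\item For fixed $\alpha\le1/2$ and small $\eps,\delta$, we prove that this sample size is optimal, and that assuming a monotone risk would not reduce it by more than a constant factor. We also show that competing with the cheapest safe setting anywhere on the curve requires order $\eps^{-2}\log B$ images (Theorem~\ref{thm:lower}).
\item We extend the method to $L$ separate non-monotone risks, using a randomized protocol. Tasks cost $\eps^{-2}\log L$ images, while rounds still cost only $\eps^{-1}\log\log B$ (Theorem~\ref{thm:multi}).
\end{enumerate}
The main tool is a dichotomy for arbitrary bounded random curves (Lemma~\ref{lem:key}). From few samples, an unknown position can either be placed on a short list, or be given two mixtures of settings, one on each side of it, that have nearly the same risk.

\section{Background}

\subsection{Multi-round protocols}

Consider an image with targets $z_1,\dots,z_L$ and nested measurements $y^{[1]},\dots,y^{[B]}$. After round $b$, the protocol forms intervals $\mathcal C^{[b]}_{\lambda,l}$ that grow with a setting $\lambda\in[0,1]$. We summarize an image by its \emph{record}, which consists of
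\begin{itemize}
\item scores $S^{[b]}_l\in[0,1]$, such that $z_l\in\mathcal C^{[b]}_{\lambda,l}$ exactly when $S^{[b]}_l\le\lambda$, and
\item gates $A^{[b]}\in[0,1]$ for $b<B$, each computed from $y^{[b]}$.
\end{itemize}
The accepted round is
\[
b(\lambda)=\min\big(\{b<B:\lambda<A^{[b]}\}\cup\{B\}\big).
\]
It is non-decreasing in $\lambda$, so a smaller setting never uses more measurements on any image. In \citet{Wen25}, the scores are CDF-transformed nonconformity scores, and $A^{[b]}$ is the smallest $\lambda$ at which some round-$b$ interval is longer than a tolerance $\tau$. We regard all models and score transformations as already fitted.

The per-task and joint losses, and their risks, are
\[
\ell_l(\lambda)=\one\{S_l^{[b(\lambda)]}>\lambda\},\qquad
\ell=\max_l\ell_l,\qquad
R_l(\lambda)=\E\,\ell_l(\lambda),\qquad
R(\lambda)=\E\,\ell(\lambda).
\]
The losses are right-continuous step functions that vanish at $\lambda=1$. The joint loss has at most $2B$ jumps, located among the gates and the numbers $\max_l S^{[b]}_l$. A calibration rule maps $n$ records to a setting $\hat\lambda$, and its marginal accepted coverage is $1-\E R(\hat\lambda)$. Throughout, the observed and test records are i.i.d.\ from a law that is otherwise arbitrary.

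\subsection{Joint coverage across rounds}

The method of \citet{Wen25} applies split conformal prediction to $\max_{b,l}S_l^{[b]}$. At miscoverage level $\beta$, its population threshold is
\begin{equation}\label{eq:joint}
\lambda^{\mathsf{joint}}(\beta)=\min\big\{\lambda\in[0,1]:\Pr\{\max\nolimits_{b,l}S_l^{[b]}>\lambda\}\le\beta\big\}.
\end{equation}
\citet{Habib26} similarly take a maximum over the exits of a network, and \citet{Li26} optimize how an error budget is divided among stages. These methods protect every round. That is appropriate when intermediate reports are acted upon, but it is more than accepted coverage requires.

\subsection{Risk control with non-monotone losses}

Conformal risk control \citep{CRC24} assumes a monotone loss. Otherwise, it can be applied to an upper envelope of each loss, which may be very conservative, or to an envelope of the empirical risk, with an asymptotic guarantee. \citet{Ang26} gives bounds in terms of algorithmic stability, and \citet{Hegazy26} give a further rule for non-monotone losses. On a grid of $N$ settings, \citet{Aldirawi26} show that the usual selector needs a correction of order $\sqrt{(\log N)/n}$. They note that this is a statement about that selector and not about all rules.

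Another approach scans down from $\lambda=1$ and stops at the first setting that fails a test \citep{Bates21,LTT25,Jazbec24}. Scanning is valid for any risk curve, but one unlucky test ends it. Suppose that the gates are fixed and distinct, and that the rounds have independent losses of mean $\alpha-\eps$. Every setting is then safe, yet reaching $\lambda=0$ means passing $B$ independent tests. For fixed $\alpha$ and small $\eps$, this takes order $\eps^{-2}\log B$ records.

A better baseline is bisection on one reused sample. A union bound is then needed only along one path, in the spirit of \citet{Blum15}, which gives order $\eps^{-2}\log\log N$ (see the argument in Appendix~\ref{app:multi}). In Section~\ref{sec:method}, we remove the product of the two factors.

Our construction borrows several ideas. Reweighting the points of a line comes from noisy binary search \citep{Horstein63,Karp07}, and recovering from failed steps by repetition is familiar from \citet{Feige94}. Recursive shrinking of an ordered domain appears in private learning \citep{Beimel13}. The Hilbert kernel is a known tool for studying threshold functions \citep{Forster03}. Our last step is a weighted Bonferroni version of Learn-then-Test \citep{LTT25}.

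\section{Calibration without monotonicity}\label{sec:method}

We first define the oracle that we compete with. We then describe the finite-sample rule and state its upper and lower bounds. Below, $C$ denotes a universal constant that may change from line to line.

\subsection{Population perspective}

For $\beta\ge0$, define
\begin{equation}\label{eq:oracle}
\lo(\beta)=\min\{\lambda\in[0,1]:R(\lambda')\le\beta\text{ for all }\lambda'\ge\lambda\}.
\end{equation}
The minimum exists because $R$ is right-continuous and $R(1)=0$. This is where a scan would stop if it knew $R$. When $R$ is non-increasing, it is the cheapest setting with risk at most $\beta$. Our goal is a rule for which
\begin{equation}\label{eq:goal}
\Pr\big\{R(\hat\lambda)\le\alpha\ \text{ and }\ \hat\lambda\le\lo(\alpha-\eps)\big\}\ge1-\delta .
\end{equation}
Nothing is assumed about $R$ to the left of $\lo(\alpha-\eps)$. In particular, $R$ may cross the level $\alpha$ many times there, so we cannot hope to locate $\lo$ itself cheaply. The rule must either locate it or find a safe setting that is cheaper.

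\subsection{Finite-sample case}

The following lemma makes this alternative precise. Let $X$ be a random map from $\{1,\dots,N\}$ to $[-1,1]^L$ with mean $\mu$. For a distribution $M$ on the indices, write $\mu(M)=\sum_jM(j)\mu(j)$, and likewise $X(M)$. All partitions are into intervals of indices, which we call cells.

\begin{lemma}[Isolate or match]\label{lem:key}
There are a universal constant $C_1\ge1$ and a procedure with the following properties. Let $\Pi$ be a partition with at most $e^h$ cells, where $h\ge1$. Let $u\ge1$, $\gamma\in(0,1]$, and $s=(u+\log h)/\gamma$. Using at most $C_1s$ i.i.d.\ copies of $X$, the procedure outputs a coarsening of $\Pi$ with at most $\exp(C_1s\log(eL))$ cells. Each output cell is either
\begin{itemize}
\item \emph{isolated}, in which case it is a cell of $\Pi$, or
\item \emph{matched}, in which case it carries distributions $M,M'$ with $\max\supp M\le j\le\min\supp M'$ for every $j$ in the cell.
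\end{itemize}
For every law of $X$ and every fixed index $c$, with probability at least $1-e^{-u}$, the cell containing $c$ is isolated or satisfies $\|\mu(M)-\mu(M')\|_\infty\le\gamma$.
\end{lemma}

See Appendix~\ref{app:key} for a proof. The procedure rewards a position whenever a sample looks different on its two sides, with the difference averaged over all scales. A bounded function can show such a difference only on an exponentially small set, so rewarded positions quickly reach a short list. At a position that is never rewarded enough, the two sides have nearly equal means.

Now take $c$ to be the oracle's position. Everything to its right is safe, so $M'$ is safe. If $c$ is matched, then $M$ is nearly as safe and no more expensive than $c$. Thus both outcomes are useful, and this is what replaces monotonicity.

One application of the lemma leaves a list that is still exponential in $1/\eps$. We shorten it by applying the lemma again to majority votes of growing size, which amplify the gap $\eps$.

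\medskip
\noindent\textbf{Algorithm 1.} Given $\alpha,\eps,\delta$, set $\eta=\eps/2$ and $u=\log(5/\delta)$. Let $I\ge0$ be the largest integer with $2\cdot4^I\eta^2\le1$. Every step and stage uses fresh records.
\begin{enumerate}
\item \emph{Grid.} Let $\lambda_1<\dots<\lambda_N$ consist of $0$, $1$, and the jumps of $\ell$ in $\lceil u/\eta\rceil$ records. Let $\Pi_0$ be the partition into singletons, and put $h_0=\log(2B\lceil u/\eta\rceil+2)$.
\item \emph{Tuning.} For stages $i=0,\dots,I$, set
\[
k_i=2\cdot4^i-1,\qquad \gamma_i=2^i\eta/8,\qquad u_i=u+I-i+1 .
\]
Convert each record into random signs with conditional means $\ell(\lambda_j)-\alpha$, independently across records. Let $X(j)$ be the majority of the $j$th signs of $k_i$ records. Apply Lemma~\ref{lem:key} to this scalar-valued $X$ with parameters $(\Pi_i,h_i,u_i,\gamma_i)$. Call the output $\Pi_{i+1}$, and put
\[
h_{i+1}=\min\{h_0,\ C_1(u_i+\log h_i)/\gamma_i\}.
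\]
\item \emph{Proposals.} Follow each cell of $\Pi_{I+1}$ back through the stages for as long as it is isolated. If a matched stage is reached, the cell's proposal is the distribution $M$ from that stage. Otherwise the cell is a singleton, and its proposal is the point mass there.
\item \emph{Candidates.} From each proposal, draw $V=\lceil8u/\eta\rceil$ independent settings, numbered $v=1,\dots,V$.
\item \emph{Calibration.} Compute the empirical risk $\hat R$ on $n_{\mathsf{cal}}=\lceil288(h_{I+1}+4u)/\eta^2\rceil$ records. A candidate $\lambda$ with number $v$ passes if $\hat R(\lambda)\le\alpha-2s_v$, where
\[
s_v=\sqrt{\frac{h_{I+1}+u+1+2\log v}{2n_{\mathsf{cal}}}} .
\]
Return the smallest passing candidate, or $\hat\lambda=1$ if none passes.
\end{enumerate}

\subsection{Minimax sample size}

\begin{theorem}\label{thm:main}
Let $0<\eps<\alpha<1$, $0<\delta\le1/2$, $B\ge3$, and $L\ge1$. Algorithm 1 uses at most
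\[
C\left(\frac{\log(1/\delta)}{\eps^2}+\frac{\log\log B}{\eps}\right)
\]
records. For i.i.d.\ records from any law, it satisfies $\E R(\hat\lambda)\le\alpha$ and \eqref{eq:goal}.
\end{theorem}

See Appendix~\ref{app:main} for a proof. For a given sample size $n$, the attainable accuracy is thus of order
\[
\sqrt{\frac{\log(1/\delta)}{n}}+\frac{\log\log B}{n}.
\]
The first term is already present with a single fixed threshold. The number of tasks does not appear, because they enter only through one joint loss.

\begin{theorem}\label{thm:lower}
There is a universal $c_0>0$ such that the following hold for $0<\alpha\le1/2$, $0<\eps\le\alpha/4$, $0<\delta\le1/20$, $B\ge16$, and any rule that uses $n$ i.i.d.\ records.
\begin{enumerate}
\item[(a)] If the rule satisfies \eqref{eq:goal} for every law with non-increasing $R$, then
\[
n\ge c_0\left(\frac{\alpha\log(1/\delta)}{\eps^2}+\frac{\log\log B}{\eps}\right).
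\]
\item[(b)] If the rule satisfies \eqref{eq:goal} for every law, with $\lo(\alpha-\eps)$ replaced by $\min\{\lambda:R(\lambda)\le\alpha-\eps\}$, then $n\ge c_0\alpha\eps^{-2}\log B$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:lower} for a proof. For fixed $\alpha$, part (a) shows that Theorem~\ref{thm:main} is sharp, and that arbitrary risk curves are no harder than monotone ones. Part (b) explains the choice of oracle. A safe setting that is surrounded by unsafe ones can be found only by paying for a full search.

\section{Applications of direct calibration}

\subsection{Multi-round measurement acquisition}

For $\lambda'\ge\lambda$, we have $\ell(\lambda')\le\one\{\max_{b,l}S_l^{[b]}>\lambda\}$. Comparing \eqref{eq:joint} and \eqref{eq:oracle} gives
\[
\lo(\beta)\le\lambda^{\mathsf{joint}}(\beta).
\]
So, with probability $1-\delta$, Algorithm 1 stops no later on any image than the joint-coverage protocol with infinite calibration data at level $\alpha-\eps$.

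The saving can be as large as possible. Let $L=1$, and let the scores be independent and uniform. Fix the gates anywhere in $(1-\alpha+\eps,\,(1-\alpha)^{1/B}]$, with $\eps$ small enough for this interval to be nonempty. Then $R(\lambda)=1-\lambda$, so with probability $1-\delta$ our protocol accepts the first round. The joint threshold is $\lambda^{\mathsf{joint}}(\alpha)=(1-\alpha)^{1/B}$, which uses all $B$ rounds.

\subsection{Separate guarantees for several tasks}

One may instead want to control the worst single-task miscoverage. Here we allow a \emph{randomized protocol}, which is a distribution $\nu$ from which $\lambda$ is drawn afresh for each image. Its risks are $R_l(\nu)=\int R_l\,d\nu$. Define $\lo_{\max}$ as in \eqref{eq:oracle}, with $\max_lR_l$ in place of $R$. Without monotonicity, it is not valid to calibrate each task separately and take the largest setting, since that setting may be unsafe for another task.

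\begin{theorem}\label{thm:multi}
Let $0<\eps<\alpha<1$, $0<\delta\le1/2$, and $B\ge3$. There is a rule that uses at most
\[
C\left(\frac{\log(L/(\eps\delta))}{\eps^2}+\frac{\log\log B}{\eps}\right)
\]
i.i.d.\ records and returns a randomized protocol $\hat\nu$ such that, for every law, $\max_l\E R_l(\hat\nu)\le\alpha$ and
\begin{equation}\label{eq:goal2}
\Pr\big\{\max\nolimits_lR_l(\hat\nu)\le\alpha\ \text{ and }\ \max\supp\hat\nu\le\lo_{\max}(\alpha-\eps)\big\}\ge1-\delta .
\end{equation}
Conversely, in the parameter range of Theorem~\ref{thm:lower}, every rule that satisfies \eqref{eq:goal2} for all laws needs at least $c_0\big(\alpha\eps^{-2}\log(L/\delta)+\eps^{-1}\log\log B\big)$ records.
\end{theorem}

See Appendix~\ref{app:multi} for a proof. For fixed $\alpha$, the two bounds differ only by the term $\eps^{-2}\log(1/\eps)$. They show that tasks and rounds have very different statistical costs.

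\subsection{General risk control}

The proof of Theorem~\ref{thm:main} uses only that $\ell$ is a right-continuous step function with values in $[0,1]$, at most $2B$ jumps, and $\ell(1)=0$. It therefore covers bounded image-quality losses and early-exit networks. It also covers any $[0,1]$-valued loss on an ordered grid of $N$ settings whose last setting has zero loss, with $\log\log N$ in place of $\log\log B$.

\section{Conclusion}

We determined, up to constants for fixed $\alpha\le1/2$ and small $\eps,\delta$, how many i.i.d.\ images are needed to calibrate a one-parameter multi-round protocol against the oracle \eqref{eq:oracle}. The answer is $\eps^{-2}\log(1/\delta)+\eps^{-1}\log\log B$, whether or not the risk is monotone. Accepted coverage can therefore be obtained without covering every round, and without a multiplicity penalty in the leading term.

\subsubsection*{Limitations}
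Our results concern rates. The constants are large and we report no experiments, so simpler rules are likely to be preferable for small $B$ and $n$. We assume independence, which is stronger than exchangeability, and we optimize only within a given one-parameter family. The upper bounds do not improve as $\alpha\to0$. For a non-monotone risk, the returned setting is at least as cheap as the oracle's, but its coverage may exceed $1-\alpha+\eps$. We do not know whether two-sided coverage is attainable at the same rate. Nor do we know whether the randomization and the extra $\log(1/\eps)$ in Theorem~\ref{thm:multi} can be removed.

\subsubsection*{Broader impact statement}
Direct calibration could shorten scans while retaining a coverage guarantee. That guarantee is an average over images from the calibration population, and it applies only to the accepted round. It does not protect decisions based on earlier rounds.

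\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

\subsection{An exponential inequality}

We begin with a classical fact about conjugate functions.

\begin{theorem}[{\citealp[Ch.~VII, Theorem~2.11]{Zyg59}}]\label{thm:zyg}
Let $f$ be real, measurable, and $1$-periodic, with $|f|\le1$. Its conjugate function $\tilde f(s)=\mathrm{p.v.}\int_{-1/2}^{1/2}f(s-v)\cot(\pi v)\,dv$ satisfies $\int_0^1e^{|\tilde f(s)|}\,ds\le C$.
\end{theorem}

\begin{lemma}\label{lem:exp}
There is a universal $\kappa\ge1$ such that, for every integer $Q\ge1$ and every sequence $y_j\in[-1,1]$,
\[
\frac1Q\sum_{i=1}^Qe^{|\Delta_i|/\pi}\le e^\kappa,
\qquad\text{where }\ \Delta_i=\sum_{k=1}^Q\frac{y_{i-k}-y_{i+k}}{k}.
\]
\end{lemma}

\begin{proof}
Divide the circle into $4Q$ equal arcs. Let $f$ equal $y_j$ on arc $j$ for $1-Q\le j\le2Q$, and zero on the remaining arcs. Take $s=(i-1+x)/(4Q)$, with $1\le i\le Q$ and $x\in[1/4,3/4]$.

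On $|v|\le1/2$, we have $\cot(\pi v)=1/(\pi v)+O(1)$. For $1\le|k|\le Q$, the integral of $1/v$ over those $v$ for which $s-v$ lies in arc $i-k$ is
\[
\log\frac{k+x}{k-1+x}=\frac1k+O(k^{-2}).
\]
The principal value over arc $i$ is $O(1)$. All remaining $v$ have $|v|\ge1/4$ and contribute $O(1)$. Hence $\tilde f(s)=\Delta_i/\pi+O(1)$, uniformly. This holds on a set of measure $1/(8Q)$ for each $i$, and these sets are disjoint. The claim follows from Theorem~\ref{thm:zyg}.
\end{proof}

\subsection{A single pass}

A \emph{pass with parameter $h'$} takes a partition with at most $e^{h'}$ cells and $m$ fresh copies of $X$. We require $h'\ge m(\kappa+\log L)$. Set
\[
Q=\lceil e^{h'/2}\rceil,\qquad H=\sum_{k=1}^Q\frac1k\ge\frac{h'}2 .
\]
The pass starts with equal weights on the cells, summing to one, and takes $m$ steps of the following form.

\begin{enumerate}
\item Lay the cells in order along $(0,1]$, as left-open intervals whose lengths are their weights. For $1\le i\le Q$, \emph{mark} the cell that contains the point $i/Q$, and let $p_i$ be the largest index in that cell. Put $p_i=1$ for $i\le0$ and $p_i=N$ for $i>Q$.
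\item Call $((i-1)/Q,\,i/Q]$ the $i$th \emph{slot}. Let $M_i$ put mass $1/(kH)$ on $p_{i-k}$ for $k=1,\dots,Q$. Let $M_i'$ do the same on $p_{i+k}$.
\item Observe the next copy of $X$, and set $G_i=\|X(M_i)-X(M_i')\|_\infty\in[0,2]$. Give each cell a new weight proportional to the integral, over its interval, of the function that equals $e^{HG_i/\pi}$ on slot $i$.
\end{enumerate}

A cell that is not marked at a given step lies inside one slot $i$. Every index $j$ in that cell then satisfies
\begin{equation}\label{eq:support}
\max\supp M_i\le j\le\min\supp M_i' .
\end{equation}

\begin{lemma}\label{lem:pass}
Fix an index $c$, and let $U$ be the event that its cell is never marked during the pass. At a step $a$ where that cell is unmarked and lies in slot $i$, put $d_a=\|\mu(M_i)-\mu(M_i')\|_\infty$. At other steps, put $d_a=0$. Then
\[
\E\Big[\one_U\exp\Big(\frac14\sum_{a=1}^md_a\Big)\Big]\le e^{2\pi}.
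\]
\end{lemma}

\begin{proof}
Let $\xi_a=G_i/2$ at a step where the cell of $c$ is unmarked and lies in slot $i$, and let $\xi_a=0$ otherwise. Applying Lemma~\ref{lem:exp} to each of the $L$ coordinates bounds the normalizing constant in step 3 by $Le^\kappa$. The initial weight of the cell is at least $e^{-h'}$, and its final weight is at most one. Thus, on $U$,
\[
0\ge-h'+\frac{2H}{\pi}\sum_a\xi_a-m(\kappa+\log L).
\]
Since $m(\kappa+\log L)\le h'\le2H$, this gives $\sum_a\xi_a\le2\pi$ on $U$.

The marks and mixtures at step $a$ depend only on earlier samples. By Jensen's inequality, $\E[\xi_a\mid\text{past}]\ge d_a/2$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we get $\E[e^{-\xi_a}\mid\text{past}]\le e^{-d_a/4}$. Therefore $\E\exp(\sum_a(d_a/4-\xi_a))\le1$. Combining this with the bound on $U$ proves the claim.
\end{proof}

\subsection{Combining passes}

A single pass can fail with constant probability, and we cannot observe whether it failed for $c$. We therefore run all levels of the reduction in parallel and repeat them.

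\begin{proof}[Proof of Lemma~\ref{lem:key}]
Set
\[
m=\lceil64/\gamma\rceil,\qquad T=\lceil8(u+\log h)\rceil,\qquad h_*=\max\{m(\kappa+\log L),\,4\log(5Tm)\}.
\]
Take $T$ blocks of $m$ samples, which is at most $Cs$ samples in total. Put $h^{(r)}=(3/4)^rh$, and let $D\ge0$ be the first $r$ with $h^{(r)}<h_*$. Then $D\le1+3.5\log h\le T/2$.

\emph{The partitions.} Let $\Pi_{0,t}=\Pi$ for all $t$. For $r\ge1$, let $\Pi_{r,0}$ consist of a single cell. For $1\le r\le D$ and $1\le t\le T$, \emph{pass $(r,t)$} runs on $\Pi_{r-1,t-1}$, with parameter $h^{(r-1)}$ and block $t$. We obtain $\Pi_{r,t}$ from $\Pi_{r,t-1}$ by cutting at both ends of every cell that is marked at any step of this pass.

Since $h^{(r-1)}\ge h_*$, the number of cells in $\Pi_{r,t}$ is at most
\[
1+2Tm\lceil e^{h^{(r-1)}/2}\rceil\le5Tm\,e^{h^{(r-1)}/2}\le e^{h^{(r)}}.
\]
So every pass has an admissible input. By induction, all these partitions are coarsenings of $\Pi$. We output $\Pi_{D,T}$, which has at most $e^{h_*}\le\exp(Cs\log(eL))$ cells.

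\emph{The labels.} The \emph{trace} of an index $j$ starts at $(D,T)$ and moves as follows while $r,t\ge1$.
\begin{itemize}
\item If the input cell of $j$ is marked during pass $(r,t)$, move to $(r-1,t-1)$.
\item Otherwise, \emph{keep} the $m$ pairs $(M_i,M_i')$ of the slots that this cell occupied during the pass, and move to $(r,t-1)$.
\end{itemize}
If the trace reaches $r=0$, call $j$ isolated. Otherwise it has made $T$ moves, of which fewer than $D$ lowered $r$, so it has kept at least $Tm/2$ pairs. In that case call $j$ matched, and let $M,M'$ be the averages of the kept $M_i$ and $M_i'$. The support condition follows from \eqref{eq:support}.

We check that these labels depend only on the output cell. Suppose that $j$ and $j'$ share a cell of $\Pi_{r,t}$. If the input cell of either index is marked in pass $(r,t)$, we cut at both of its ends, so the two indices share a cell of $\Pi_{r-1,t-1}$. Otherwise, no marked cell lies between them, so they occupy the same slot at every step. They then keep the same pairs, and they share a cell of $\Pi_{r,t-1}$.

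By induction, all indices in an output cell have the same trace and the same $M,M'$. If they are isolated, they share a cell of $\Pi_{0,t}=\Pi$, which must then equal the output cell.

\emph{The probability bound.} Let $\Sigma$ be the sum of the numbers $d_a$ over all steps kept by the trace of $c$. There are at most $2^T$ possible traces, and each uses at most one pass from each block. The input of pass $(r,t)$ depends only on blocks before $t$. For a fixed possible trace, we can therefore apply Lemma~\ref{lem:pass} conditionally, one block at a time, to get
\[
\E\big[e^{\Sigma/4}\,\one\{c\text{ has this trace}\}\big]\le e^{2\pi T}.
\]
Summing over traces gives $\E e^{\Sigma/4}\le(2e^{2\pi})^T\le e^{7T}$. By Markov's inequality, $\Sigma\le4(7T+u)\le32T$ with probability at least $1-e^{-u}$. On this event, if $c$ is matched, then
\[
\|\mu(M)-\mu(M')\|_\infty\le\frac{\Sigma}{Tm/2}\le\frac{64}{m}\le\gamma. \qedhere
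\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We treat the grid, the tuning stages, and the calibration step in turn, and then count the records.

\begin{lemma}\label{lem:grid}
With probability at least $1-e^{-u}$, the grid has an index $c$ such that $\lambda_c\le\lo(\alpha-2\eta)$ and $R(\lambda_j)\le\alpha-\eta$ for all $j\ge c$.
\end{lemma}

\begin{proof}
Let $p=\lo(\alpha-\eta)$ and $q=\lo(\alpha-2\eta)$, so that $p\le q$. Any grid point in $[p,q]$ will do. If $p=0$, there is one. Otherwise, the minimality of $p$ implies that the left limit satisfies $R(p-)\ge\alpha-\eta$. Hence $\E[\ell(p-)-\ell(q)]\ge\eta$, and a record has a jump in $[p,q]$ with probability at least $\eta$. The chance that none of the $\lceil u/\eta\rceil$ records does is at most $e^{-u}$.
\end{proof}

\begin{lemma}\label{lem:list}
Condition on a grid with such an index $c$. With probability at least $1-e^{-u}$, some proposal $M$ is supported on $\{1,\dots,c\}$ and satisfies
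\begin{equation}\label{eq:good}
\sum_jM(j)\,\big(\alpha-R(\lambda_j)\big)_+\ge\eta/4 .
\end{equation}
\end{lemma}

\begin{proof}
For odd $k$, let $\varphi_k(x)$ be the mean of the majority of $k$ independent signs of mean $x$. This function is odd and increasing. Differentiating the binomial tail gives
\[
\varphi_k'(x)=a_k(1-x^2)^{(k-1)/2},\qquad a_k=k\binom{k-1}{(k-1)/2}2^{1-k}\ge\sqrt{k/2}.
\]
The last inequality is trivial for $k=1$, and otherwise follows from $\binom{2r}{r}\ge4^r/(2\sqrt r)$. If $k\eta^2\le1$, then $\varphi_k'\ge a_k/2$ on $[-\eta,\eta]$ by Bernoulli's inequality. Thus
\begin{equation}\label{eq:phi}
\varphi_k(x)\le-a_k\eta/2\ \text{ for }x\le-\eta,
\qquad
\varphi_k(x)\ge-a_k(-x)_+\ \text{ for all }x\in[-1,1].
\end{equation}
At stage $i$, we have $k=k_i\in[4^i,\eta^{-2}]$, so $\gamma_i\le a_k\eta/4$. The mean of $X(j)$ is $\mu(j)=\varphi_k(R(\lambda_j)-\alpha)$.

Apply Lemma~\ref{lem:key} at each stage, conditionally on the earlier stages. Its conclusion holds for $c$ at all stages, except with probability $\sum_ie^{-u_i}\le e^{-u}$. Consider the proposal of the final cell containing $c$. If it is the point mass at $c$, then \eqref{eq:good} is immediate. Otherwise it comes from a matched pair $M,M'$ at some stage $i$. Since $M'$ is supported on indices $j\ge c$, the first part of \eqref{eq:phi} gives
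\[
\mu(M)\le\mu(M')+\gamma_i\le-a_k\eta/4 .
\]
The second part of \eqref{eq:phi} now gives \eqref{eq:good}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $h_+=h_{I+1}$. There are at most $e^{h_+}$ proposals.

\emph{Validity.} Condition on the candidates. Let $W$ be the maximum, over candidates $\lambda$ with number $v$, of $(R(\lambda)-\hat R(\lambda)-s_v)_+$. For $x\ge0$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Pr\{W>x\}\le e^{h_+}\sum_{v\ge1}e^{-2n_{\mathsf{cal}}(s_v+x)^2}\le e^{-u}e^{-2n_{\mathsf{cal}}x^2}.
\end{equation}
Integrating shows that $\E W\le n_{\mathsf{cal}}^{-1/2}\le s_1$. If $\alpha<s_1$, no candidate passes and $R(\hat\lambda)=0$. If $\alpha\ge s_1$, then $R(\hat\lambda)\le\alpha-s_1+W$, whether or not a candidate passes. In both cases, $\E R(\hat\lambda)\le\alpha$ and $\Pr\{R(\hat\lambda)>\alpha\}\le e^{-u}$.

\emph{Comparison with the oracle.} Suppose that the events of Lemmas~\ref{lem:grid} and~\ref{lem:list} hold. Draw $J$ from the proposal in \eqref{eq:good}, and put $Y=8(\alpha-R(\lambda_J))_+/\eta$. Then $\E Y\ge2$ and $\lceil uY\rceil\le V$. If $Y\ge1$ and $v\le\lceil uY\rceil$, then $\log v\le uY$, and so
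\[
(3s_v)^2\le\frac{9(h_++2u+2uY)}{2n_{\mathsf{cal}}}\le\frac{9(h_++4u)Y^2}{2n_{\mathsf{cal}}}\le\Big(\frac{\eta Y}{8}\Big)^2 .
\]
It follows that
\[
\sum_{v=1}^V\Pr\{R(\lambda_J)\le\alpha-3s_v\}\ge\E\big[uY\one\{Y\ge1\}\big]\ge u(\E Y-1)\ge u .
\]
The $V$ draws are independent. So, except with probability $e^{-u}$, some draw $v$ has risk at most $\alpha-3s_v$. By the bound \eqref{eq:hoeff} for the opposite tail, all candidates satisfy $\hat R\le R+s_v$, except with probability $e^{-u}$. That draw then passes, and
\[
\hat\lambda\le\lambda_c\le\lo(\alpha-\eps).
\]
Together with the validity event, we have used five events that each fail with probability at most $e^{-u}=\delta/5$. This proves \eqref{eq:goal}.

\emph{Number of records.} Put $g_i=\log h_i$. The choice of $I$ gives $2^I\le1/\eta$, $4^{-I}<8\eta^2$, and $1/\gamma_i<23\cdot2^{I-i}$. Using $\log x\le1+x/4$,
\[
g_{i+1}\le\log C_1+\log(1/\gamma_i)+\log(u_i+g_i)\le g_i/4+Cu_i .
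\]
Since $u_j=u_i+(i-j)$, iterating gives $g_i\le4^{-i}g_0+Cu_i$ for $i\le I$. The tuning stages therefore use at most
\[
\sum_{i=0}^I\frac{C_1k_i(u_i+g_i)}{\gamma_i}\le\frac C\eta\sum_{i=0}^I\big(2^{-i}g_0+2^iu_i\big)\le C\Big(\frac{g_0}{\eta}+\frac u{\eta^2}\Big)
\]
records. Also $h_+\le C(u+\eta^2g_0)$, so $n_{\mathsf{cal}}\le C(u/\eta^2+g_0)$. Finally, $g_0\le\log\log B+C\log(u/\eta)$ and $\log(u/\eta)\le u/\eta$. Adding the $\lceil u/\eta\rceil$ records of the grid gives the stated total.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In every instance below, the gates are $A^{[b]}=b/B$, the scores lie in $\{0,1\}$, and all tasks have the same scores. Thus $\ell(\lambda)=S^{[b]}$ for $\lambda\in[(b-1)/B,\,b/B)$. Scores that are not specified are zero. The $\chi^2$ divergence between $\mathrm{Bern}(\alpha-\eps)$ and $\mathrm{Bern}(\alpha+\eps)$, in either order, is at most $11\eps^2/\alpha$. Hence so is the Kullback--Leibler divergence. The testing inequalities that we use can be found in \citet[Ch.~2]{Tsy09}.

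\emph{The first term of (a).} Let $S^{[1]}$ have mean $\alpha-\eps$ or $\alpha+\eps$. Success requires $\hat\lambda=0$ in the first case and $\hat\lambda\ne0$ in the second. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, so $2\delta\ge\frac12\exp(-11n\eps^2/\alpha)$. For $\delta\le1/20$, this gives $n\ge\alpha\log(1/\delta)/(22\eps^2)$.

\emph{The second term of (a).} Let $h=\lfloor\log_2B\rfloor$. Identify the integers $0,\dots,2^h-1$ with $h$-bit strings, most significant bit first. Fix a hidden string $\sigma$, and erase each of its bits independently with probability $1/4$. For each string $j$, put $Y_{h+1}(j)=-1$ and, for $k=h,\dots,1$,
\[
Y_k(j)=
\begin{cases}
Y_{k+1}(j)&\text{if bit $k$ is erased or $j_k=\sigma_k$},\\[2pt]
\big(4(\sigma_k-j_k)-Y_{k+1}(j)\big)/3&\text{otherwise.}
\end{cases}
\]
By induction, $|Y_k(j)|\le2$. The erasure of bit $k$ is independent of $Y_{k+1}(j)$. Therefore $\E Y_k(j)$ equals $\E Y_{k+1}(j)$ if $j_k=\sigma_k$, and equals $\sigma_k-j_k$ otherwise. It follows that $\E Y_1(j)=1$ for $j<\sigma$ and $\E Y_1(j)=-1$ for $j\ge\sigma$. Moreover, $Y_1$ depends on $\sigma$ only through its unerased bits.

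A record is \emph{informative} with probability $4\eps$. In that case, we draw a fresh erasure pattern and then draw $S^{[j+1]}\sim\mathrm{Bern}(1/2+Y_1(j)/4)$ for $j<2^h$. Otherwise, we draw these scores from $\mathrm{Bern}((\alpha-2\eps)/(1-4\eps))$. The risk of round $j+1$ is then $\alpha+\eps$ for $j<\sigma$, and $\alpha-\eps$ for $\sigma\le j<2^h$. So $R$ is non-increasing, and success means $\hat\lambda=\sigma/B$.

Let $\sigma$ be uniform, and suppose that $4^{8\eps n}\le h$. By Markov's inequality, at most $8\eps n$ records are informative with probability at least $1/2$. Given this, some bit is erased in all of them with probability at least $1-(1-1/h)^h\ge1-1/e$. Such a bit remains uniform given the data, so the rule then fails with probability at least $1/2$. The overall failure probability is at least $(1-1/e)/4>\delta$, a contradiction. Hence $n>(\log_4h)/(8\eps)$. Averaging the two lower bounds proves (a).

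\emph{Part (b).} Let the scores of rounds $1,\dots,B-1$ be independent with mean $\alpha+\eps$, except for one uniformly chosen round with mean $\alpha-\eps$. A successful rule identifies that round. Each hypothesis has Kullback--Leibler divergence at most $11n\eps^2/\alpha$ from the law with no exceptional round. By Fano's inequality,
\[
\delta\ge1-\frac{11n\eps^2/\alpha+\log2}{\log(B-1)},
\]
which proves (b). \qed

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

\emph{Upper bound.} Set $\eta=\eps/5$ and $u=\log(4/(\delta\eta))$. For a setting or a distribution $\nu$ on settings, write $\rho(\nu)=\max_lR_l(\nu)$, and let $\hat\rho$ be its empirical version.

Form a grid from $0$, $1$, and all gates and scores of $\lceil u/\eta\rceil$ records. It has at most $e^{h_0}$ points, where $h_0=\log(B(L+1)\lceil u/\eta\rceil+2)$. Let $p=\lo_{\max}(\alpha-4\eta)$ and $q=\lo_{\max}(\alpha-5\eta)$. If $p>0$, some task has $R_l(p-)-R_l(q)\ge\eta$. As in Lemma~\ref{lem:grid}, except with probability $e^{-u}$, there is an index $c$ with $\lambda_c\le q$ and $\rho(\lambda_j)\le\alpha-4\eta$ for all $j\ge c$.

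Apply Lemma~\ref{lem:key} once, to the singletons, with $X(j)=(\ell_l(\lambda_j))_{l\le L}$ and $\gamma=\eta$. It returns at most $e^{h_+}$ cells, where $h_+=C_1\log(eL)(u+\log h_0)/\eta$. Give each cell the proposal $M$ if it is matched, and its point mass if it is isolated. Except with probability $e^{-u}$, the cell containing $c$ has a proposal supported on $\{1,\dots,c\}$ with $\rho\le\alpha-3\eta$.

Take two fresh batches, each of size $n'=\lceil C(u+\log L+\log h_+)/\eta^2\rceil$. By Hoeffding's inequality, for any fixed family of at most $4h_+$ distributions, a batch gives $|\hat\rho-\rho|\le\eta/2$ on the whole family, except with probability $e^{-u}$.

With the first batch, bisect the ordered list of cells. At each probe, evaluate $\hat\rho$ at the right endpoint of the middle cell. If $\hat\rho\le\alpha-3\eta$, retain that cell and those to its left. Otherwise, retain those to its right. One cell remains after at most $3h_+$ probes. The candidates are that cell's proposal and the point masses at all probed endpoints.

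Consider the ideal bisection that always retains the cell containing $c$. Its probes do not depend on the batch, so they are all accurate to $\eta/2$, except with probability $e^{-u}$. If the actual bisection follows the ideal one throughout, the proposal of that cell is a candidate. Otherwise, consider the first departure. It cannot occur at an endpoint $j\ge c$, where $\hat\rho\le\alpha-3.5\eta$. So it occurs at an endpoint $j<c$ with $\hat\rho\le\alpha-3\eta$. In either case, some candidate is supported on $\{1,\dots,c\}$ and has $\rho\le\alpha-2.5\eta$.

With the second batch, pass every candidate that has $\hat\rho\le\alpha-2\eta$. Return a passing candidate whose largest setting is smallest, or the point mass at $1$ if none passes. Except with probability $e^{-u}$, this batch is accurate on all candidates. Then $\rho(\hat\nu)\le\alpha-\eta$, and the candidate found above passes. The four failure probabilities sum to at most $\delta$, which proves \eqref{eq:goal2}. The bound on $\rho(\hat\nu)$ uses only the last event, so $\E R_l(\hat\nu)\le\alpha-\eta+e^{-u}\le\alpha$.

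It remains to count the records. The inequality $\log x\le\log(1/\eta)+\eta x$ gives $\log h_+\le C(u+\log L+\eta\log h_0)$. The total is therefore at most $C((u+\log L)/\eta^2+(\log h_0)/\eta)$. Since $\log h_0\le\log\log B+C\log(Lu/\eta)$, this has the stated order.

\emph{Lower bound.} Both arguments for Theorem~\ref{thm:lower}(a) apply to randomized protocols. In the first, success requires $\hat\nu$ to be the point mass at $0$ in one case and forbids it in the other. In the second, success forces $\max\supp\hat\nu=\sigma/B$.

For the term in $L$, use the same gates, and let all scores after the first round be zero. Under $P_0$, the $L$ first-round scores are independent $\mathrm{Bern}(\alpha-\eps)$ variables. Under $P_l$, the $l$th has mean $\alpha+\eps$ instead. Success requires the point mass at $0$ under $P_0$ and forbids it under every $P_l$. So the total variation distance between $P_0^n$ and $L^{-1}\sum_lP_l^n$ is at least $1-2\delta\ge0.9$, and the $\chi^2$ divergence of the mixture from $P_0^n$ is at least $4(0.9)^2>3$. By independence, this divergence is at most $(1+11\eps^2/\alpha)^n/L$. Hence $n\ge\alpha\log(3L)/(11\eps^2)$. Averaging the three lower bounds completes the proof. \qed

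\end{document}
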